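# Completing the Square: Latent Subspace Identifiability from Three Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering latent variables from noisy measurements is a basic task in causal representation learning. The main theorem of Li et al. (2025) states that three exchangeable measurements determine the latent block of a modality up to an invertible differentiable map. Its original proof inverts integral operators and appeals to the uniqueness of spectral decompositions. We prove the theorem by completing a square. This expresses the Stieltjes transform of the latent conditional probabilities directly in terms of the observed distribution.

We also examine the role of exchangeability, which occurs in the statement but is never used in the original proof. An explicit example shows that the theorem is false without it. If it is replaced by the boundedness that the spectral argument presupposes, identifiability again has a short proof.

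## 1 Introduction

Several measurements of one individual, such as photographs or written descriptions, can reveal a latent state that no single measurement determines. Li et al. (2025) make this precise in their Theorem 1 (Identifiability of Subspace). That theorem is the foundation of their theory and the subject of this paper. Their other two theorems start from its conclusion and invoke results of Yao et al. (2024) and Zhang et al. (2024). We make no claim about those two.

**Related Work.** For finitely many latent states, three-view identifiability follows from the tensor theorem of Kruskal (1977), as shown by Allman et al. (2009). Vandermeulen and Scott (2016) give a Hilbert-space treatment of repeated samples from finite mixtures. For continuous latents, the standard argument is due to Hu and Schennach (2008). It forms an operator $LDL^{-1}$ from the observed distribution and applies the spectral theory of Dunford and Schwartz (1971). Fu et al. (2025), Zheng et al. (2025) and Li et al. (2025) follow this route.

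The closest alternatives concern conditionally i.i.d. samples. Newman (2026) studies what two or three terms of an infinite exchangeable sequence reveal, by constructing an isometry of $L^2$ spaces and comparing multiplication operators through it. Proposition A.16 of *Overlap Matching* (2026) also uses multiplication operators, to deduce identification from completeness and moments through degree four. The principle that completeness lets low-order moments determine a mixing law is therefore not ours.

Our proof needs no spectral theory, operator inverse or isometry between models. Its core is the identity

$$2u-\ell u^2=\frac1\ell-\ell\Big(u-\frac1\ell\Big)^2 .$$

The left side is cubic, so three measurements can evaluate its mean. The term $1/\ell$ on the right generates moments of every order. This is the scalar case of the classical variational formula $\langle v,T^{-1}v\rangle=\sup_u\{2\langle v,u\rangle-\langle u,Tu\rangle\}$ for a positive definite operator $T$.

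We make two contributions. (i) We give an elementary proof of the theorem, assuming exchangeability only of the observed law (§2). (ii) We show by a counterexample that this hypothesis cannot simply be deleted, and give a short proof for the non-exchangeable case in which the spectral argument's operators are bounded (§3). All proofs are in Appendix A1.

## 2 Setting I: Identifying Latent Variables from Exchangeable Measurements

### 2.1 Causal Model Formulation

**Data-generating processes.** Fix a modality $m$. Write $W=[\mathbf z_m,\mathbf s]$ for its latent block and $A,B,C$ for the measurements $\mathbf x_{m,A},\mathbf x_{m,B},\mathbf x_{m,C}$. All take values in Euclidean spaces, and $A,B,C$ are conditionally independent given $W$. The law $\mu$ of $W$ has density $p_W$ and closed support $\mathcal W$. We write $p(\cdot\mid w)$ for the conditional density of $B$. The operator $L_{Y\mid X}$ sends a density $g$ to $\int p_{Y\mid X}(\cdot\mid x)g(x)\,dx$.

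As in the original proof, all conditions refer to the whole block $W$. If the measurements depend on $\mathbf s$ only through $\mathbf z_m$, one should take $W=\mathbf z_m$.

**Definition of Identifiability.** We compare the true specification with an estimated one from the same model class, marked by hats. Both must satisfy the assumptions, since otherwise one could append independent noise to $W$. The equation $\hat W=h(W)$ means, as in the original proof, that $h$ relabels the latent values: $\hat p(\cdot\mid h(w))=p(\cdot\mid w)$. We also prove that it matches the full joint distributions.

### 2.2 Identifiability Theory

> **Theorem 1 (Identifiability of Subspace).** Suppose the two specifications give $(A,B,C)$ the same law, and this law is exchangeable. Assume that both satisfy (i)–(iii), and that (iv) holds.
>
> (i) *(Well-Posed Probability)* The joint, marginal and conditional densities of $(B,W)$ are bounded and continuous.
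>
> (ii) *(Modality Variability)* $L_{C\mid W}$ and $L_{A\mid C}$ are injective.
>
> (iii) *(Measurement Changes)* Distinct $w\in\mathcal W$ give distinct distributions $p(\cdot\mid w)$.
>
> (iv) *(Differentiability)* The functional $M$ that labels the estimated latents, $M[\hat p(\cdot\mid\hat w)]=\hat w$, satisfies $M[p(\cdot\mid w)]=h(w)$ with $h$ differentiable.
>
> Then:
>
> (a) $h$ is a differentiable bijection from $\mathcal W$ onto a subset of $\hat{\mathcal W}$ of probability one, $h(W)$ has law $\hat\mu$, and $\hat p(\cdot\mid h(w))=p(\cdot\mid w)$ for every $w\in\mathcal W$.
>
> (b) $(h(W),A,B,C)$ has the same law as $(\hat W,\hat A,\hat B,\hat C)$.

**Discussions.** Exchangeability has its usual meaning: permuting $A,B,C$ leaves their joint law unchanged. We do not assume that they are identically distributed given $W$, or that they extend to a longer exchangeable sequence.

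Injectivity means, as Li et al. explain it, that different input distributions have different outputs. This is equivalent to injectivity on integrable functions. Indeed, $Lg=0$ forces $\int g=0$, so if $g\ne0$, then $g^+$ and $g^-$ normalize to distinct densities with the same image.

In (iv) we have made explicit that $M$ labels the estimated latents, which is how the last step of the original proof uses it. Without such a link, $\hat W$ could be recoded by a non-differentiable bijection. If (iv) is omitted, our proof still gives a Borel relabeling between sets of probability one. The proof does not use the injectivity of $L_{A\mid C}$.

## 3 Setting II: Identifiability without Exchangeability

One might read "exchangeable" as saying only that the three roles can be assigned to the measurements in any order. Under that reading the theorem is false.

> **Proposition 2 (Failure without Exchangeability).** There are two specifications with the same law of $(A,B,C)$ that satisfy (i)–(iv) under every assignment of the three roles, and for which $p(\cdot\mid w)\ne\hat p(\cdot\mid\hat w)$ for $\mu$-almost every $w$ and every $\hat w$.

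**Discussions.** The original proof uses only (i)–(iv), so it has a gap. The spectral results it cites concern bounded operators. However, $L_{C\mid W}D_xL_{C\mid W}^{-1}$, where $D_x$ is multiplication by $p(x\mid\cdot)$, need not be bounded, and the data specify it only on a dense subspace. The example also meets the assumptions of Hu and Schennach (2008) as restated by Deaner (2023, §2), so that statement needs a further hypothesis as well.

Once boundedness is granted, spectral theory is again unnecessary. Let $P_C$ denote the law of $C$.

> **Proposition 3 (Identifiability under Boundedness).** Keep the hypotheses of Theorem 1 except exchangeability. Suppose that in each specification, for every $x$ in the support of $B$, there is a bounded operator $S_x$ on $L^1(P_C)$ such that
> $$S_x\,\mathbb E[f(W)\mid C]=\mathbb E[p(x\mid W)f(W)\mid C]\quad\text{for all bounded Borel } f.$$
> Then conclusion (a) holds.

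**Discussions.** After functions of $C$ are multiplied by the density $p_C$, the operator $S_x$ becomes $L_{C\mid W}D_xL_{C\mid W}^{-1}$. The added hypothesis says that this operator is bounded in the $L^1$ norm.

## 4 Discussions and Conclusion

**Discussions.** (i) *Two matched measurements.* The square in our proof needs only $A$ and $C$ to share a conditional law. If they do so in both specifications, conclusion (a) holds even when $B$ is a measurement of a different kind. (ii) *Unmatched measurements.* For three different devices or language models, exchangeability may be implausible. Proposition 2 shows that injectivity alone does not replace it.

**Conclusion.** With exchangeability in its usual sense, the subspace theorem of Li et al. is true and follows from completing a square. With that hypothesis removed, it is false.

## Appendix A1: Theorems and Proofs

Section A1.1 contains the entire proof of Theorem 1 and does not depend on the two sections after it.

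### A1.1 Proof of Theorem 1

Test functions $\phi,\psi,\chi$ are real, bounded and Borel. Put $a_\phi(w)=\mathbb E[\phi(A)\mid W=w]$, and define $b_\phi$ and $c_\phi$ likewise from $B$ and $C$. Conditional independence gives

$$\mathbb E[\phi(A)\psi(B)\chi(C)]=\int a_\phi\, b_\psi\, c_\chi\,d\mu. \tag{1}$$

We use two standard observations, valid in each specification.

**Density.** The functions $c_\chi$ form a dense subspace of $L^2(\mu)$. Indeed, if $g$ is orthogonal to all of them, then $L_{C\mid W}(g\,p_W)=0$, so $g=0$ by (ii).

**Coordinates.** Enumerate the boxes with rational corners as $E_1,E_2,\dots$, and set

$$\Phi(w)=\big(\mathbb P(B\in E_k\mid W=w)\big)_{k\ge1}\in[0,1]^{\mathbb N}.$$

The point $\Phi(w)$ determines the distribution $p(\cdot\mid w)$. The map $\Phi$ is continuous by (i) and Scheffé's lemma, and injective by (iii). It sends closed sets to $\sigma$-compact sets and hence, being injective, Borel sets to Borel sets. So a finite signed measure $\nu$ on $\mathcal W$ is determined by its image $\Phi_\#\nu$. By the Stone–Weierstrass theorem, a finite signed measure on $[0,1]^{\mathbb N}$ is determined by its mixed moments.

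**Step 1: The measurements have the same conditional law.** (This step can be skipped if they are assumed conditionally i.i.d.)

By exchangeability, the pairs $(A,C)$, $(B,C)$ and $(A,B)$ have the same law. Comparing the first two in (1) gives $\langle a_\phi-b_\phi,c_\chi\rangle=0$ for all $\chi$, so $a_\phi=b_\phi$ by density. Comparing the first and third then gives $\langle b_\phi,c_\chi-b_\chi\rangle=0$. Thus $b_\chi=\Pi c_\chi$, where $\Pi$ is the orthogonal projection onto the closure $H$ of $\{b_\phi\}$ in $L^2(\mu)$. It remains to show that $H=L^2(\mu)$.

Let $r\perp H$ and choose $\chi_n$ with $c_{\chi_n}\to r$. Then $b_{\chi_n}\to\Pi r=0$. Exchanging $B$ and $C$ in (1) gives

$$\int b_\phi b_\psi\, r\,d\mu=\lim_n\int b_\phi b_\psi c_{\chi_n}\,d\mu=\lim_n\int b_\phi b_{\chi_n}c_\psi\,d\mu=0.$$

Hence $b_\phi b_\psi\in H$. Since $b_\phi$ is bounded, $b_\phi H\subseteq H$. As $1\in H$, every monomial in the coordinates of $\Phi$ lies in $H$. For $r\perp H$, all moments of $\Phi_\#(r\mu)$ therefore vanish, and so $r=0$. We conclude that $a_\phi=b_\phi=c_\phi$ in $L^2(\mu)$.

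**Step 2: Completing the square.** Let $\inf\phi>0$, so that $b_\phi$ and $1/b_\phi$ are positive and bounded. By (1) and Step 1,

$$\mathbb E\big[2\psi(A)-\psi(A)\phi(B)\psi(C)\big]=\int\frac{d\mu}{b_\phi}-\int b_\phi\Big(c_\psi-\frac1{b_\phi}\Big)^2d\mu.$$

The last integral is nonnegative, and by density it can be made arbitrarily small. Therefore

$$\boxed{\ \int\frac{d\mu}{b_\phi}=\sup_\psi\ \mathbb E\big[2\psi(A)-\psi(A)\phi(B)\psi(C)\big].\ } \tag{2}$$

The right side depends only on the observed law, so the left side is the same in both specifications.

Take $\phi=1-\sum_{i=1}^n t_i\mathbf 1_{E_{k_i}}$ with $\sum_i|t_i|<1$, allowing repeated indices $k_i$. By the geometric series, the left side of (2) is a power series in $t$, and its coefficient of $t_1\cdots t_n$ is $n!\int\Phi_{k_1}\cdots\Phi_{k_n}\,d\mu$. All mixed moments thus agree, and

$$\Phi_\#\mu=\hat\Phi_\#\hat\mu. \tag{3}$$

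**Step 3: The relabeling.** By (3), for $\mu$-almost every $w$ there is $\hat w\in\hat{\mathcal W}$ with $\hat\Phi(\hat w)=\Phi(w)$, that is, $\hat p(\cdot\mid\hat w)=p(\cdot\mid w)$. Applying $M$ gives $\hat w=h(w)$. The set

$$\{w\in\mathcal W:\ h(w)\in\hat{\mathcal W},\ \hat\Phi(h(w))=\Phi(w)\}$$

therefore has probability one. It is closed by continuity, so it equals the support $\mathcal W$.

Thus $\hat\Phi\circ h=\Phi$ everywhere. The map $h$ is injective because $\Phi$ is, and it is differentiable by (iv). Finally, (3) now reads $\hat\Phi_\#(h_\#\mu)=\hat\Phi_\#\hat\mu$, so $h_\#\mu=\hat\mu$. This proves (a). By Step 1, in each specification the three measurements are conditionally i.i.d. with the conditional law of $B$, so (a) implies (b). ∎

### A1.2 Proof of Proposition 2

We give the three measurements disjoint sets of frequencies. Each set is large enough to determine a function on a half circle, yet the three together cannot distinguish the two halves.

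**Construction.** Let $R_k=4^{k^2}$ for $k\ge0$, and let $I_k$ be the set of integers in $[4R_{k-1},R_k]$ for $k\ge1$. Let $\Lambda_A,\Lambda_B,\Lambda_C$ be the unions of the $I_k$ over $k\equiv0,1,2\pmod 3$, respectively. For $X\in\{A,B,C\}$, list $\Lambda_X$ as $n_1<n_2<\cdots$ and define

$$q_X(x\mid\theta)=\frac1{2\pi}\Big(1+\sum_{j\ge1}3^{-n_j}\cos(jx-n_j\theta)\Big),\qquad x\in[0,2\pi],\ \theta\in\mathbb R.$$

This is a probability density in $x$, jointly continuous, with values between $1/(4\pi)$ and $1/\pi$.

In both specifications the latent variable has density $\frac12\sin w$ on $[0,\pi]$. The measurement $X$ has conditional density $q_X(\cdot\mid w)$ in the true specification and $q_X(\cdot\mid-\hat w)$ in the estimated one. Each measurement can be generated by applying its conditional quantile function to independent uniform noise. Assumption (i) is immediate.

**The observed laws agree.** The difference of the two joint densities at $(x_1,x_2,x_3)$ is

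$$\frac12\int_{-\pi}^{\pi}q_A(x_1\mid\theta)\,q_B(x_2\mid\theta)\,q_C(x_3\mid\theta)\,\sin\theta\,d\theta. \tag{4}$$

Every frequency in $\theta$ of the triple product has the form $m_A+m_B+m_C$ with $m_X\in\{0\}\cup\pm\Lambda_X$. If the three terms are not all zero, the largest in absolute value lies in some $\pm I_k$, and the other two have absolute value at most $R_{k-1}$. The sum then has absolute value at least $2R_{k-1}\ge2$. So the frequencies $\pm1$ never occur, and (4) vanishes.

**Assumptions (iii) and (iv) hold, but no relabeling exists.** We have

$$\int_0^{2\pi}q_X(x\mid\theta)e^{ijx}\,dx=\tfrac12\,3^{-n_j}e^{in_j\theta}\qquad(j\ge1). \tag{5}$$

Since $\Lambda_X$ contains two consecutive integers, $q_X(\cdot\mid\theta)$ determines $e^{i\theta}$. This gives (iii). It also makes $M[q_X(\cdot\mid\theta)]=|\theta|$ well defined for $\theta\in[-\pi,\pi]$, which gives (iv) with $h$ the identity. On the other hand, $e^{iw}\ne e^{-i\hat w}$ whenever $w\in(0,\pi)$ and $\hat w\in[0,\pi]$. Hence $q_X(\cdot\mid w)\ne q_X(\cdot\mid-\hat w)$ for all such pairs.

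**Each $L_{X\mid W}$ is injective.** We use the classical method of counting zeros with Jensen's formula (see Levinson, 1940). Suppose that $0\ne g\in L^1[0,\pi]$ lies in the kernel, in either specification. By (5) and its complex conjugate, the nonzero entire function

$$G(\zeta)=\int_0^\pi g(w)e^{i\zeta(w-\pi/2)}\,dw$$

vanishes on $\pm\Lambda_X$. It satisfies $|G(\zeta)|\le\|g\|_1e^{\pi|\operatorname{Im}\zeta|/2}$, and the mean of $|\sin t|$ over a period is $2/\pi$. After dividing out any zero at the origin, Jensen's formula gives, for $R\ge1$,

$$\sum_{G(\zeta)=0,\ 0<|\zeta|\le R}\log\frac R{|\zeta|}\le R+O(1).$$

Take $R=R_k$ with $I_k\subset\Lambda_X$, and let $k\to\infty$. The zeros in $\pm I_k$ alone contribute at least

$$2\int_{4R_{k-1}}^{R_k}\log\frac{R_k}{t}\,dt=(2-o(1))R_k,$$

because $R_{k-1}/R_k\to0$. This is a contradiction.

**Each $L_{Y\mid X}$ is injective, for distinct measurements $X,Y$.** This operator depends only on the observed law, so we may work in the true specification. For $g\in L^1[0,2\pi]$,

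$$L_{Y\mid X}\,g=L_{Y\mid W}(p_W\,v),\qquad v(\theta)=\int_0^{2\pi}q_X(x\mid\theta)\frac{g(x)}{p_X(x)}\,dx.$$

If this is zero, then $v=0$ on $(0,\pi)$ by the preceding paragraph. The Fourier coefficients of $v$ are $O(3^{-|n|})$, so $v$ is real analytic and vanishes identically. Its coefficients at $0$ and $\pm n_j$ are nonzero multiples of the Fourier coefficients of $g/p_X$ at $0$ and $\pm j$. All of the latter therefore vanish, and $g=0$. This proves (ii) for every assignment of roles. ∎

### A1.3 Proof of Proposition 3

Taking $f=a_\phi$ in the definition of $S_x$ gives

$$\mathbb E\big[\chi(C)\,S_x\mathbb E[\phi(A)\mid C]\big]=\int a_\phi(w)\,p(x\mid w)\,c_\chi(w)\,\mu(dw).$$

By (i), the right side is continuous in $x$. By (1), it is a density of the signed measure $E\mapsto\mathbb E[\phi(A)\mathbf 1_E(B)\chi(C)]$. The observed law therefore determines it at every $x$ in the support of $B$. So $S_x$ and $\hat S_x$ agree on all functions $\mathbb E[\phi(A)\mid C]$.

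These functions are dense in $L^1(P_C)$. Indeed, a bounded $\chi$ that annihilates them satisfies $L_{A\mid C}(\chi\,p_C)=0$, so it vanishes by (ii). Boundedness now gives $S_x=\hat S_x$, and iteration shows that

$$\int\prod_{i=1}^np(x_i\mid w)\,\mu(dw)=\mathbb E\big[S_{x_1}\cdots S_{x_n}1\big]$$

is the same in both specifications. Integrating each $x_i$ over the part of $E_{k_i}$ in the support of $B$ matches the mixed moments of $\Phi$ and $\hat\Phi$. This is (3), and Step 3 of §A1.1 yields (a). ∎
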